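\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{times,paralist}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Minimax Regret of Switching-Constrained Learning with Arbitrary Convex Losses: A Characterization, and Phase Transitions}
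\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning with fewer than $K$ switches against an adversary who sees each action before choosing the loss. For Lipschitz convex losses on a Euclidean ball, Chen, Yu, Lawrence and Karbasi proved that the minimax regret is $\Theta(T/\sqrt K)$, so that mini-batching is optimal and there is no phase transition. We treat arbitrary convex losses and arbitrary classes of comparators. We introduce a supremum over martingales, the \emph{fugal complexity}, and show that it determines the minimax regret with switching costs up to a factor $O(n)$, where $n$ is the dimension of a single prediction. Up to one further logarithm, it also determines how many switches are needed for any target regret. We use it to explain when phase transitions occur. If predictions are scalar and the losses have comparable slopes, then mini-batching is optimal for every class with a polynomial regret rate. Without this condition there can be a phase transition, even against this adversary. We give a family of quadratic losses on $[0,1]$ with minimax regret $\Theta(T^{1/4}+T/K)$, and we find the minimax regret of the logarithmic loss with H\"older experts. For Lipschitz experts on an interval it is $\Theta(\sqrt T+T/K^{2/3})$. Thus $T^{3/4}$ switches give the optimal regret, whereas mini-batching needs order $T$.
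\end{abstract}

\section{Introduction}

In online learning, a player commits to a prediction rule, an adversary reveals a loss, and the two repeat this for $T$ rounds. The player wants a small regret, which is her total loss minus that of the best comparator in hindsight. Standard algorithms change the rule in every round. This is often impractical, since a new model has to be deployed or a new codebook distributed. It is therefore natural to ask what regret is possible with fewer than $K$ changes.

For prediction from experts against an oblivious adversary, \citet{altschuler} found a \emph{phase transition}: the regret falls as $K$ grows to about $\sqrt T$, and further switches do not improve its order. \citet{chen} studied online convex optimization (OCO) against the strongest adversary, who sees the current action, and found the rate $\Theta(T/\sqrt K)$ for all $K\le T$. There every switch is useful, and the optimal method is mini-batching, which switches once every $T/K$ rounds. They trace the contrast to the strength of the adversary, which convexity allows the player to withstand.

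Their theorem concerns the worst case over all Lipschitz losses on a ball, and its lower bound uses linear functions. A learning problem usually comes with its own loss and its own class of comparators. What is the minimax regret then? Do convexity and a strong adversary rule out a phase transition? We answer the first question in general, and the second in the negative.

Predictions lie in a compact convex set $\cD\subset\bR^n$, and $\cZ$ is a set of contexts. An \emph{action} is any map $x:\cZ\to\cD$. The adversary has a family $\cF$ of losses, each of the form $f(x)=\ell(x(z))$ for a context $z$ and a continuous convex function $\ell:\cD\to\bR$. The comparators form a nonempty set $\cH$ of actions. With one context and $\cH=\cD$, this is OCO. With $n=1$ it includes regression and probability forecasting with any hypothesis class. In round $t$ the player picks $x_t$, and the adversary sees it and reveals $f_t\in\cF$. The regret is
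\[
\Reg_T=\sum_{t=1}^T f_t(x_t)-\inf_{h\in\cH}\sum_{t=1}^T f_t(h).
\]
A \emph{run} is a maximal interval of rounds with the same action. We write $\cR(T,K)$ for the minimax regret with at most $K$ runs, that is, with fewer than $K$ switches. The unconstrained minimax regret is $\cR(T)=\cR(T,T)$. We write $\cC(T,\lambda)$ for the minimax value of $\Reg_T+\lambda\cdot(\text{number of runs})$. Our players are deterministic, and our lower bounds hold on every play, so randomization does not help.

We make two standing assumptions.
\begin{compactenum}[(i)]
\item There are an action $x^\circ$ and a number $G>0$ with $f(x^\circ)\le f(h)+G$ for all $f\in\cF$ and $h\in\cH$.
\item The adversary can \emph{pass}: for every action $x$ and every $h\in\cH$, some $f\in\cF$ has $f(x)\ge f(h)$.
\end{compactenum}
The first says that one round has finite minimax regret. The second holds if $0\in\cF$. It also holds if $n=1$ and some context has both an increasing and a decreasing loss.

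\section{Related Work}

The closest work is that of \citet{chen}. Their adversary repeats one loss until the player switches, and stops once the regret is large enough. Their \emph{fugal game} builds the repetition into the rules. Our lower bound uses both ideas, and we name our complexity after their game. Against the same adversary, \citet{sherman} proved a lower bound of $\Omega(T/K)$ for strongly convex losses, which mini-batching \citep{merhav,arora} matches up to a logarithm. \citet{qiao} study the setting in which the batches are imposed on the player. Against an oblivious adversary, randomization gives better rates \citep{altschuler,sherman,agarwal}. For switching costs under partial feedback, see \citet{cesabianchi}.

Without a switching constraint, the minimax regret has a martingale description \citep{abernethy} and is controlled by sequential complexities \citep{rst}. Potentials defined as suprema over martingales go back to \citet{pisier}; see \citet{rss} for their use in online learning. Our player chooses her action by joining trees, as in the standard optimal algorithm of \citet{littlestone}. \citet{filmus} measured trees by their expected depth, and Helly-type parameters appear in \citet{hanneke}. The idea of letting the size of a loss decide how long a step lasts is familiar from width reduction for packing problems \citep{garg}.

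For the logarithmic loss with Lipschitz experts on $[0,1]^p$, \citet{bilodeau} proved that $\cR(T)=\Theta(T^{p/(p+1)})$. This is worse than the rate for the square loss \citep{rs}. Our analysis of the logarithmic loss borrows the truncation of \citet{wu} and the chaining of mutual information of \citet{asadi}.

\section{Contributions}\label{sec:contributions}

For a finitely supported distribution $\mu$ on $\cH$, write $\mu(f)=\bE_{h\sim\mu}f(h)$.

\begin{defn}[Fugal complexity]
Fix $\eps\ge0$ and $\lambda>0$. A \emph{fugal tree} is a finite rooted tree in which each node has a distribution $\mu$ on $\cH$ and a value $v$. At a leaf, $\mu$ is a point mass and $v=0$. An internal node with children $(\mu_i,v_i)$ has positive weights $\pi_i$ summing to one and a reward $a$, and
\[
\mu=\sum_i\pi_i\mu_i,\qquad v=a+\sum_i\pi_iv_i.
\]
There are two kinds of internal node. A \emph{mixing} node has arbitrary weights and $a=0$. A \emph{splitting} node has at most $n+1$ children, losses $f_i\in\cF$ with a common context, and numbers $b_i\ge0$, such that
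\begin{equation}\label{eq:split}
\text{for every action $x$, some $i$ has}\quad f_i(x)>\mu_i(f_i)+\eps+b_i.
\end{equation}
Its weights and reward are the unique ones with $\pi_i(\lambda+b_i)=a$ for all $i$. The \emph{fugal complexity} $\Gamma(\eps,\lambda)$ is the supremum of the value of the root over all fugal trees.
\end{defn}

Walk down from the root according to the weights. Then $\mu$ is a martingale, which one can read as the posterior of a hidden comparator, and the value of the root is the expected total reward. A splitting node is a piece of news for which no action is prepared. The parameter $\eps$ prices a round and $\lambda$ prices a switch. The number $b_i$ is what the adversary collects before the player can react. The definition contains no strategies and no horizon, so $\Gamma$ can be bounded by one-step inequalities.

For $r>0$, let $\kappa_T(r)$ be the least positive integer $k$ with $\Gamma(r/T,r/k)\le r$, or $\infty$ if there is none.

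\begin{theorem}[Characterization]\label{thm:main}
The following hold for every $\cF$, $\cH$ and $T$.
\begin{compactenum}[(a)]
\item Let $Q=\inf_{\eps\ge0}\{\eps T+\Gamma(\eps,\lambda)\}$. Then $Q/2\le\cC(T,\lambda)\le3(n+1)Q+\lambda$.
\item If $K<\kappa_T(r)/2$, then $\cR(T,K)\ge r/2$.
\item Let $c=3n+4$. If $K\ge1+3c\sum_{j\ge0:\,2^jr<GT}\kappa_T(2^jr)$, then $\cR(T,K)\le cr$.
\end{compactenum}
\end{theorem}

The function $\Gamma$ is non-increasing in $\eps$. Dividing all $b_i$ and all rewards by $s\ge1$ shows that $\Gamma(\eps,s\lambda)\le s\Gamma(\eps,\lambda)$. Hence $\kappa_T$ is non-increasing, and the sum in (c) exceeds its first term by at most a logarithmic factor. When $\kappa_T$ decays polynomially, as in our examples, the factor is constant.

As an illustration, take $\cD=\cH=[-1,1]$ and the losses $\pm x$, the one-dimensional game of \citet{chen}. Condition~\eqref{eq:split} says that the means of the two children differ by more than $2\eps+b_0+b_1$. A martingale in $[-1,1]$ can make on the order of $\eps^{-2}$ fair steps of size $\eps$, and this is the source of the rate $T/\sqrt K$.

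Our second result identifies a property of that game which excludes a phase transition. For $n=1$, call $\cF$ \emph{balanced} if there is a constant $B$ such that any two losses $\ell,\ell'$ with a common context satisfy
\[
|\ell(y)-\ell(y')|\le B\,|\ell'(y)-\ell'(y')|\qquad\text{for all }y,y'\in\cD.
\]
With predictions in $[-1,1]$, examples are the linear, absolute and logistic losses with labels $\pm1$, and the square loss with labels $\pm2$.

\begin{theorem}[Balanced losses have no phase transition]\label{thm:balanced}
Let $\cF$ be balanced, and let $\cH$ be any class with $\cR(T)=\Theta(T^{1-\theta})$ for some $0<\theta<1$. Then $\cR(T,K)=\Theta(T/K^\theta)$ for all $1\le K\le T$, and mini-batching attains this rate.
\end{theorem}

Without balance the conclusion fails, already for smooth OCO on an interval.

\begin{theorem}[A phase transition in one dimension]\label{thm:oned}
Let $\cD=\cH=[0,1]$, with one context, and let $\cF$ consist of the loss $-x$ and the losses $\gamma x+\gamma^{3/2}x^2$ for $0\le\gamma\le1$. Then for all $1\le K\le T$,
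\[
\cR(T,K)=\Theta\bigl(T^{1/4}+T/K\bigr).
\]
\end{theorem}

The same thing happens in a standard problem. In sequential probability assignment, $\cD=[0,1]$, and each context has the two losses $-\ln y$ and $-\ln(1-y)$.

\begin{theorem}[Logarithmic loss]\label{thm:log}
Let $\cH$ consist of the $[0,1]$-valued functions in the unit H\"older ball of smoothness $\alpha>0$ on $\cZ=[0,1]^d$. Put $p=d/\alpha$ and $q=\max\{p,1+p/2\}$. If $p\ne2$, then for all $1\le K\le T$,
\[
\cR(T,K)=\Theta\bigl(T^{p/(p+1)}+T/K^{1/q}\bigr).
\]
If $p=2$, the same holds with an extra factor $\log(2K)$ in the second term of the upper bound. The constants depend only on $d$ and $\alpha$.
\end{theorem}

The transition is at $K=T^{3/4}$ in Theorem~\ref{thm:oned} and at $K=T^{q/(p+1)}$ in Theorem~\ref{thm:log}. By Lemma~\ref{lem:batch} below, the best regret with $K$ equal batches is $\Theta(T/K^{3/4})$ in the first problem and $\Theta(T/K^{1/(p+1)})$ in the second. Choosing when to switch therefore gains a power of $K$. The reason is the same in both problems. One loss is much steeper than the other, and a fixed batch lets the adversary repeat the steep loss $T/K$ times, while our player reacts to it early.

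\section{Lower Bound}

The adversary keeps a fugal tree. At the start of each run it finds the node that currently looks best, and it repeats a loss of that node for which the player is unprepared.

\begin{prop}\label{prop:lower}
Given a fugal tree with root value $v$, the adversary can force $\Reg_T+\lambda k\ge\min\{\eps T,v\}$, where $k$ is the number of runs. In particular,
\[
\cR(T,K)\ge\min\{\eps T,\Gamma(\eps,\lambda)\}-\lambda K.
\]
\end{prop}

\begin{proof}
For a sum $F$ of losses, let $\Psi(F)=\max_u\{v_u-\mu_u(F)\}$, where $u$ ranges over the nodes. Then $\Psi(0)\ge v$ and $\Psi(F)\le\Psi(0)-\inf_hF(h)$.

Suppose that a run begins with action $x$, and that the past losses sum to $F$. The adversary takes a maximizing node of greatest depth. This is not a mixing node, because the children of a maximizing mixing node are maximizers too.

Suppose that it is a splitting node. The gaps $g_i=\Psi(F)-v_i+\mu_i(F)$ of its children are non-negative and satisfy $\sum_i\pi_ig_i=a$. So $g_i\le a/\pi_i=\lambda+b_i$ for every $i$. The adversary picks $i$ as in \eqref{eq:split} and plays $f_i$ throughout the run. If the run lasts $M\ge1$ rounds, then
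\[
Mf_i(x)+\Psi(F+Mf_i)\ge\Psi(F)-g_i+M(\eps+b_i)\ge\Psi(F)+\eps M-\lambda.
\]
So after $t$ rounds made up of such runs, the player's total loss plus $\Psi(F)$ is at least $\Psi(0)+\eps t-\lambda k$. If this continues until $t=T$, then $\Reg_T\ge\eps T-\lambda k$.

Otherwise the chosen node is at some point a leaf, with comparator $h$. Then $\Psi(F)=-F(h)$, so the regret against $h$ is already at least $v-\lambda k$. The adversary preserves it by passing in the remaining rounds.
\end{proof}

For the lower bound in Theorem~\ref{thm:main}(a), note that $Q$ is finite, since $x^\circ$ violates \eqref{eq:split} when $\eps\ge G$. Take $\eps=Q/(2T)$, for which $\Gamma(\eps,\lambda)\ge Q/2$. For part (b), take $\eps=r/T$ and $\lambda=r/(2K)$. Since $2K<\kappa_T(r)$, we have $\Gamma(\eps,\lambda)>r$, and so $\cR(T,K)\ge r-r/2$.

We record a special case for $n=1$. A splitting node cannot have just one child, since the action $x=\bE_{h\sim\mu}h$ satisfies $f(x)\le\mu(f)$. So it has two children, which we index by $0$ and $1$. Call a tree \emph{plain} if all $b_i$ are zero. Its splitting nodes have equal weights and reward $\lambda/2$. Let $D(\eps)$ be the supremum, over plain trees, of the expected number of splitting nodes on the random path. It is non-increasing, and it vanishes for $\eps\ge G$.

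\begin{cor}\label{cor:plain}
If $n=1$ and $D(\eps)\ge4K$, then $\cR(T,K)\ge\eps T/2$ for every $T$.
\end{cor}

\begin{proof}
We may assume $\eps>0$. With $\lambda=\eps T/(2K)$ we have $\Gamma(\eps,\lambda)\ge\lambda D(\eps)/2\ge\eps T$. Apply Proposition~\ref{prop:lower}.
\end{proof}

\section{Upper Bound}

The player divides time into blocks and holds one action in each. She ends a block when a potential has fallen by enough to pay for the next switch. The main point is that the potential cannot rise before this happens.

\begin{prop}\label{prop:upper}
Suppose that $\Gamma(\eps,\lambda)<\infty$. There is a strategy that switches only after completing a block and guarantees, at every time $t$,
\[
\Reg_t\le3(n+1)\Gamma(\eps,\lambda)+\eps t-\lambda N_t,
\]
where $N_t$ is the number of blocks completed by the end of round $t$.
\end{prop}

\begin{proof}
Put $m=n+1$. Let $\cS$ be the set of pairs $s=(\mu,v)$ that occur at roots of fugal trees. It is convex because of the mixing nodes. Define
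\[
\Psi(F)=\sup_{(\mu,v)\in\cS}\{3mv-\mu(F)\},\qquad
\Phi_t=\sum_{i\le t}f_i(x_i)-\eps t+\Psi\Bigl(\sum_{i\le t}f_i\Bigr).
\]
These are finite, and $\Phi_0=3m\Gamma(\eps,\lambda)$. Single leaves show that $\Reg_t\le\Phi_t+\eps t$.

\emph{Choosing the action.} Let $F$ be the sum of the losses before the current block. For $s=(\mu,v)\in\cS$, put
\[
g(s)=\Psi(F)-3mv+\mu(F),\qquad b(s)=\max\{0,\,g(s)/2-\lambda\}.
\]
The function $g$ is affine and non-negative, and $g\le2(\lambda+b)$. We claim that some action $x$ satisfies
\begin{equation}\label{eq:center}
f(x)\le\mu(f)+\eps+b(s)\qquad\text{for all }f\in\cF\text{ and }s=(\mu,v)\in\cS.
\end{equation}
Each constraint confines one value $x(z)$ to a compact convex subset of $\cD$. Suppose that the constraints for some context $z$ are inconsistent. By Helly's theorem, some $k\le m$ of them, given by pairs $(f_i,s_i)$, are already inconsistent. This is condition \eqref{eq:split} with $b_i=b(s_i)$. So we may join trees for the $s_i$ under a splitting node, with some reward $a>0$. The new root $s\in\cS$ has
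\[
g(s)=\sum_i\pi_ig(s_i)-3ma\le2\sum_i\pi_i(\lambda+b_i)-3ma=(2k-3m)a<0,
\]
a contradiction. The player holds an action $x$ satisfying \eqref{eq:center} throughout the block.

\emph{Ending the block.} The block is completed as soon as $\Phi$ is at least $\lambda$ below its value at the start of the block. It remains to show that $\Phi$ never exceeds that starting value.

Let $X(s)$ be the sum of $f(x)-\mu(f)-\eps$ over the losses $f$ seen so far in the block. It is affine in $s$, and the change in $\Phi$ since the start of the block is $\sup_s\{X(s)-g(s)\}$. We show by induction that $X\le b$ on $\cS$ as long as the block is not completed. This is true at the start, where $X=0$. If it is true before a round, then \eqref{eq:center} shows that after the round
\begin{equation}\label{eq:double}
X\le2b=\max\{0,\,g-2\lambda\}\le g.
\end{equation}
In particular, the change in $\Phi$ is at most zero.

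Suppose that now $X(s_1)>b(s_1)$ for some $s_1$. We must show that the block is completed. By \eqref{eq:double} we have $b(s_1)>0$. So $g(s_1)>2\lambda$, and the affine function $A=X-g/2+\lambda$ is positive at $s_1$. Take any $s\in\cS$. If $g(s)\ge2\lambda$, then $X(s)-g(s)\le-2\lambda$ by \eqref{eq:double}. If $g(s)<2\lambda$, some point $s'$ strictly between $s$ and $s_1$ has $g(s')=2\lambda$, and $A(s')=X(s')\le0$ by \eqref{eq:double}. Since $A(s_1)>0$, this forces $A(s)<0$. Hence $X(s)-g(s)<-g(s)/2-\lambda\le-\lambda$. The change in $\Phi$ is therefore at most $-\lambda$, and the block is completed.

It follows that $\Phi_t\le\Phi_0-\lambda N_t$ for all $t$.
\end{proof}

There are at most $N_T+1$ runs, so this proves the upper bound in Theorem~\ref{thm:main}(a). For a hard budget we use the negative term. An adversary who forces many switches hands the player negative regret, and she spends it on a coarser strategy.

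\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $r_j=2^jr$ and $k_j=\kappa_T(r_j)$, and let $J\ge0$ be least with $r_J\ge GT$. In stage $j<J$ the player starts the strategy of Proposition~\ref{prop:upper} afresh, with $\eps=r_j/T$ and $\lambda=r_j/k_j$. The stage ends when $3ck_j$ blocks are completed. In stage $J$ she plays $x^\circ$. This uses at most $K$ runs.

The regret within stage $j\le J$ is always at most $cr_j$. If stage $j<J$ is completed, its regret is at most $cr_j-3cr_j=-cr_{j+1}$. The total regret is at most the sum of the regrets of the stages. So it is at most $cr$ if the game ends in stage $0$, and at most zero otherwise.
\end{proof}

\begin{cor}\label{cor:rate}
Suppose that $\Gamma(\eps,\lambda)\le A(\eps)+C\lambda\eps^{-q}$ for all $0<\eps\le G$ and $\lambda>0$, where $q>0$ and $A\ge0$ is non-increasing. Then, with constants depending only on $C,q,n,G$,
\[
\cR(T,K)=O\Bigl(\inf_{0<\eps\le G}\{\eps T+A(\eps)\}+T/K^{1/q}\Bigr).
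\]
\end{cor}

\begin{proof}
Fix $\eps$ and put $r=\eps T+2A(\eps)+C'T/K^{1/q}$. If $r\ge GT$, play $x^\circ$. Otherwise, for $r\le r'<GT$ we have $A(r'/T)\le r'/2$, so $\kappa_T(r')\le\lceil2C(T/r')^q\rceil=O((T/r')^q)$. Summing a geometric series, Theorem~\ref{thm:main}(c) requires $O((T/r)^q)$ runs. This is at most $K$ when $C'$ is large enough.
\end{proof}

For comparison, here is what mini-batching achieves.

\begin{lemma}\label{lem:batch}
We have $\cR(T,K)\le\lceil T/K\rceil\cR(K)$. If $K$ divides $T$, the minimax regret of players who hold one action in each of $K$ equal batches is exactly $(T/K)\cR(K)$.
\end{lemma}

\begin{proof}
We have $\cR(K)=V_K(0)$, where $V_0(F)=-\inf_hF(h)$ and $V_{k+1}(F)=\inf_x\sup_f\{f(x)+V_k(F+f)\}$. Each $V_k$ is convex, by induction, because the supremum is jointly convex in $(x,F)$. The expression in braces is then convex in $f$, so $\cR(K)$ is unchanged if $\cF$ is replaced by its convex hull. The player may therefore feed the average loss of each batch to a $K$-round strategy. Since the adversary can pass, extending the horizon to $K\lceil T/K\rceil$ does not lower the minimax regret. For the matching lower bound, the adversary repeats one loss in each batch.
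\end{proof}

\section{Minimax Rates}

In this section $n=1$, and $\bE\sum$ denotes an expected sum along the random path in a fugal tree.

\subsection{Balanced Losses}

For balanced losses, every fugal tree can be decomposed into plain ones.

\begin{lemma}\label{lem:balanced}
If $\cF$ is balanced with constant $B$, then
$\Gamma(\eps,\lambda)\le\frac\lambda2D(\eps)+\frac{B+1}2\int_\eps^\infty D(\delta)\,d\delta$.
\end{lemma}

\begin{proof}
Consider a splitting node, indexed so that $b_1\ge b_0$ and hence $\pi_1\le1/2$. Put $\beta=b_1/(B+1)$ and $e_i(y)=\ell_i(y)-\mu_i(f_i)$. We claim that $\max\{e_0(y),e_1(y)\}>\eps+\beta$ for all $y\in\cD$.

Suppose that this fails at $y$. Then $e_1(y)\le\eps+b_1$, so \eqref{eq:split} gives $e_0(y)>\eps+b_0$. By Jensen's inequality $e_0$ is non-positive somewhere, so some $y'$ has $e_0(y')=\eps+b_0$. Between $y$ and $y'$ the loss $\ell_0$ changes by at most $\beta$, and so $\ell_1$ changes by at most $B\beta$. Thus $e_1(y')\le\eps+b_1$, which contradicts \eqref{eq:split}.

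Fix $\delta\ge\eps$, and rebuild the tree from the leaves up. Replace each splitting node with $\eps+\beta\ge\delta$ by a mixture. It puts weight $2\pi_1$ on an equal-weight splitting node with the same two children, and the remaining weight on a copy of child $0$. Turn the other splitting nodes into mixing nodes. The distributions $\mu$ and the probabilities of reaching each child are unchanged. By the claim, the result is a plain tree with parameter $\delta$. So in the original tree,
\[
\bE\sum_{\text{splitting nodes with }\eps+\beta\ge\delta}2\pi_1\le D(\delta).
\]
The reward of a node is $\pi_1(\lambda+(B+1)\beta)$. Use the display at $\delta=\eps$ for the first term, and integrate it over $\delta\ge\eps$ for the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
The upper bound is Lemma~\ref{lem:batch}. Let $c_1N^{1-\theta}\le\cR(N)\le c_2N^{1-\theta}$ for all $N$. Corollary~\ref{cor:plain} with $T=K=N$ shows that $D(\delta)\ge4N$ implies $\delta\le2c_2N^{-\theta}$. Since $D$ vanishes beyond $G$, it follows that $D(\delta)\le C\delta^{-1/\theta}$ for all $\delta>0$.

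Put $\eps=c_1N^{-\theta}/3$. Proposition~\ref{prop:upper} and Lemma~\ref{lem:balanced}, with $\lambda\to0$, give
\[
c_1N^{1-\theta}\le\cR(N)\le\frac{c_1}3N^{1-\theta}+3(B+1)\int_\eps^\infty D(\delta)\,d\delta.
\]
Since $1/\theta>1$, there is a constant $L$ such that the range $\delta\ge LN^{-\theta}$ contributes at most $c_1N^{1-\theta}/3$ to the last term. The remaining range contributes at most $3(B+1)LN^{-\theta}D(\eps)$. Hence $D(\eps)\ge c_3N$ for a constant $c_3>0$. Take $N=\lceil4K/c_3\rceil$ and apply Corollary~\ref{cor:plain}.
\end{proof}

\subsection{A Phase Transition in One Dimension}

We prove Theorem~\ref{thm:oned}. Write $f_\gamma(x)=\gamma x+\gamma^{3/2}x^2$. The standing assumptions hold with $x^\circ=0$ and $G=1$.

\paragraph{Upper bound.}
Let $0<\eps\le1$. A splitting node must use a loss $f_\gamma$ with $\gamma>0$, say for child $0$, and the loss $-x$ for child $1$. Otherwise an endpoint of $[0,1]$ violates \eqref{eq:split}. Let $u_i$ and $V_i$ be the mean and variance of $\mu_i$, and put $\Delta=u_1-u_0$. The loss $f_\gamma$ is $3\gamma$-Lipschitz, and $\mu_0(f_\gamma)=f_\gamma(u_0)+\gamma^{3/2}V_0$. So \eqref{eq:split} at $x=u_0$ and at $x=u_1$ gives
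\[
\Delta>\eps+b_1,\qquad 3\gamma\Delta>\gamma^{3/2}V_0+\eps+b_0.
\]
It follows that $b_0+b_1\le4\Delta$, and so
\begin{equation}\label{eq:reward}
a=\pi_0\pi_1(2\lambda+b_0+b_1)\le\pi_0\pi_1(2\lambda+4\Delta).
\end{equation}
Multiplying $9\Delta^2>\gamma V_0^2$ by $3\Delta>\eps/\gamma$ gives $27\Delta^3>\eps V_0^2$. Let $W$ denote the variance of a node plus $\eps$, and put $w=8\Delta^{3/2}\eps^{-1/2}$. Since $\eps<\Delta\le1$, we have $W_0\le w$ and $\Delta^2\le w$.

For $\beta\in\{2/3,4/3\}$, consider the increasing concave potential $\varphi(W)=\int_\eps^Ws^{-\beta}ds$. By the law of total variance, its expected drop at any node is non-negative. At a splitting node $W=\pi_0W_0+\pi_1W_1+\pi_0\pi_1\Delta^2$, so the expected drop is
\[
\pi_0\pi_1\Delta^2W^{-\beta}+\sum_i\pi_i\int_{W_i}^W(s^{-\beta}-W^{-\beta})\,ds.
\]
Both integrals are non-negative. If $W\le3w$, the first term is at least $\pi_0\pi_1\Delta^2(3w)^{-\beta}$. If $W>3w$, restricting the integral for $i=0$ to $[w,2w]$ gives at least $\pi_0(2^{-\beta}-3^{-\beta})w^{1-\beta}$. In both cases the drop is
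\[
\Omega(\pi_0\pi_1\Delta^2w^{-\beta})=\Omega(\pi_0\pi_1\Delta^{2-3\beta/2}\eps^{\beta/2}).
\]
The expected drops sum to at most $\varphi(2)$, which is $O(\eps^{-1/3})$ for $\beta=4/3$ and $O(1)$ for $\beta=2/3$. Summing over splitting nodes,
\[
\bE\sum\pi_0\pi_1=O(1/\eps),\qquad\bE\sum\pi_0\pi_1\Delta=O(\eps^{-1/3}).
\]
By \eqref{eq:reward}, $\Gamma(\eps,\lambda)=O(\eps^{-1/3}+\lambda/\eps)$. Corollary~\ref{cor:rate} with $\eps=T^{-3/4}$ gives $\cR(T,K)=O(T^{1/4}+T/K)$.

\paragraph{Lower bound.}
Both trees come from martingale walks started at $1/2$. A leaf is the final position of the walk, so the mean of each node is the current position.

First take $N=4K$ fair steps of size $\delta=1/(2N)$. Every node has variance at most $N\delta^2=\delta/2$. At position $u$, give the upper child the loss $-x$ and the lower child the loss $x+x^2$. If $x<u+\delta/2$, the player loses more than $\delta/2$ against the upper child. Otherwise she loses at least $3\delta/2-\delta/2$ against the lower child. So $D(\delta/2)\ge4K$, and Corollary~\ref{cor:plain} gives $\cR(T,K)\ge T/(32K)$.

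Next put $\Delta=T^{-1/4}/4$, $\gamma=\Delta^2$, $\eps=\Delta^3/4$ and $\lambda=\eps/2$. Let $b_0=0$ and $b_1=\Delta/4$, which fixes the weights. From $u$ the walk moves to $u_0=u-\pi_1\Delta$ with probability $\pi_0$, and to $u_1=u+\pi_0\Delta$ otherwise. It stops on leaving $[1/4,3/4]$ or after $N$ steps, so it stays in $[0,1]$. Use the losses $f_\gamma$ and $-x$. If $x\le u_0+\Delta/2$, then $u_1-x>\eps+b_1$. Otherwise
\[
f_\gamma(x)-\mu_0(f_\gamma)>\gamma\Delta/2-\gamma^{3/2}/4=\eps.
\]
So \eqref{eq:split} holds. Each step has variance $\pi_0\pi_1\Delta^2$ and reward at least $\pi_0\pi_1\Delta/4$. As $N\to\infty$, the variance of the stopped walk has a limit of at least $1/16$. Hence $\Gamma(\eps,\lambda)\ge1/(64\Delta)\ge\eps T$. Since $K\le T$, Proposition~\ref{prop:lower} gives $\cR(T,K)\ge\eps T/2=T^{1/4}/512$. \qed

\subsection{The Logarithmic Loss}

We prove Theorem~\ref{thm:log} using two standard properties of H\"older balls \citep{kolmogorov}.
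\begin{compactenum}[(H1)]
\item For $0<\delta\le1$, the class has a $\delta$-net in the supremum norm whose size has logarithm $O(\delta^{-p})$.
\item For $0<\delta\le1/4$, there are $M=\Theta(\delta^{-p})$ contexts on which the class realizes every vector in $[0,\delta]^M$ and every vector in $[\frac12-\delta,\frac12+\delta]^M$. One uses bumps with disjoint supports.
\end{compactenum}

\paragraph{Upper bound.}
We first make the losses finite. Let $\eta=T^{-1/(p+1)}$, and let $\cH'$ consist of the functions $(g+\eta)/(1+2\eta)$, where $g$ ranges over an $\eta$-net of $\cH$. If $\|g-h\|_\infty\le\eta$, this function gives each label at least $1/(1+2\eta)$ times the probability that $h$ gives it. So replacing $\cH$ by $\cH'$ costs at most $2\eta T$. Both this cost and $\ln|\cH'|$ are $O(T^{p/(p+1)})$, and $\cH'$ inherits (H1). We restrict predictions to $\cD'=[\frac\eta{1+2\eta},\frac{1+\eta}{1+2\eta}]$. The standing assumptions now hold with $x^\circ\equiv1/2$ and $G=\ln2$.

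Fix $0<\eps\le G$ and a fugal tree for this game. For an edge from $\mu$ to $\mu'$ and a function $\xi$ on $\cH'$, write $\KL_\xi(\mu'\|\mu)$ for the relative entropy between the laws of $\xi$. Its average over the children of a node is the expected drop in the entropy of $\xi$. Therefore
\begin{equation}\label{eq:entropy}
\bE\sum_{\text{edges}}\KL_\xi(\mu'\|\mu)\le\ln|\xi(\cH')|.
\end{equation}
Call an edge \emph{large} if some context $z$ has
\[
|\bE_{\mu'}h(z)-\bE_\mu h(z)|>\tfrac12\bigl(\eps+\Var_{\mu'}h(z)\bigr).
\]
Let $N$ be the expected number of large edges on the random path.

\begin{lemma}\label{lem:reward}
The value of the root is at most $\ln|\cH'|+\lambda N$.
\end{lemma}

\begin{proof}
Consider a splitting node with context $z$. Its two losses have different labels, since otherwise an endpoint of $\cD'$ violates \eqref{eq:split}. So we may write $f_i(h)=-\ln P_i$ with $P_1=h(z)$ and $P_0=1-h(z)$. Let $g_i=\exp(\bE_{\mu_i}\ln P_i)$. Then
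\[
e^{-b_0}g_0+e^{-b_1}g_1>e^\eps\ge1+\eps.
\]
Indeed, if the first inequality failed, the interval $[e^{-\eps-b_1}g_1,\,1-e^{-\eps-b_0}g_0]$ would be nonempty. Its left end is at most $\max\cD'$ and its right end is at least $\min\cD'$, so it would contain a prediction violating \eqref{eq:split}.

Since $\bE_\mu P_0+\bE_\mu P_1=1$, some $i$ has
\begin{equation}\label{eq:child}
e^{-b_i}g_i>\bE_\mu P_i+\eps/2.
\end{equation}
Jensen's inequality gives $\ln g_i\le\ln\bE_\mu P_i+\KL(\mu_i\|\mu)$, so \eqref{eq:child} implies $b_i\le\KL(\mu_i\|\mu)$.

For $P,g\in(0,1]$ we have $P-g-g\ln(P/g)=\int_g^P\frac{s-g}s\,ds\ge(P-g)^2/2$. Taking expectations under $\mu_i$ gives the inequality $g_i\le\bE_{\mu_i}P_i-\frac12\Var_{\mu_i}P_i$ of \citet{cartwright}. Together with \eqref{eq:child}, it shows that the edge to child $i$ is large. The reward of the node is $\pi_i(\lambda+b_i)\le\pi_i\lambda+\pi_i\KL(\mu_i\|\mu)$. Sum along the path, and use \eqref{eq:entropy} with $\xi(h)=h$.
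\end{proof}

\begin{lemma}\label{lem:count}
We have $N=O(\eps^{-q})$ if $p\ne2$, and $N=O(\eps^{-2}\log^2(2/\eps))$ if $p=2$.
\end{lemma}

\begin{proof}
Let $\delta_j=2^{-j}\sqrt\eps$ for $0\le j\le J$, where $J$ is least with $\delta_J\le\eps/8$. Let $h_j$ be a point nearest to $h$ in a $\delta_j$-net from (H1). Put $\xi_0(h)=h_0$, and $\xi_j(h)=(h_{j-1},h_j)$ for $j\ge1$. For an edge, let $k_j=\KL_{\xi_j}(\mu'\|\mu)$. By \eqref{eq:entropy}, $\bE\sum k_j=O(\delta_j^{-p})$.

Take a large edge with context $z$, and put $V=\Var_{\mu'}h(z)$. We bound the change in the mean of each term of
\[
h(z)=h_0(z)+\sum_{j=1}^J\bigl(h_j(z)-h_{j-1}(z)\bigr)+\bigl(h(z)-h_J(z)\bigr).
\]
The last term contributes at most $\eps/4$. The $j$th increment is bounded by $3\delta_j$, so by Pinsker's inequality it contributes at most $3\delta_j\sqrt{2k_j}$.

For the first term, let $\nu$ and $\nu'$ be the laws of $h_0$ under $\mu$ and $\mu'$. Put $U=h_0(z)-\bE_{\mu'}h_0(z)$. Then $|U|\le1$ and $(\bE_{\nu'}U^2)^{1/2}\le\sqrt V+\delta_0$. We have $\nu-\nu'=(\sqrt\nu-\sqrt{\nu'})^2+2(\sqrt\nu-\sqrt{\nu'})\sqrt{\nu'}$, and the squared Hellinger distance $\sum(\sqrt\nu-\sqrt{\nu'})^2$ is at most $k_0$. The Cauchy--Schwarz inequality gives
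\[
|\bE_\nu U-\bE_{\nu'}U|\le k_0+2\sqrt{k_0}\,(\sqrt V+\delta_0)\le3k_0+V/2+2\delta_0\sqrt{k_0}.
\]
The total change exceeds $(\eps+V)/2$. So every large edge satisfies $\eps/4<3k_0+5\sum_{j=0}^J\delta_j\sqrt{k_j}$. Summing over large edges and using Cauchy--Schwarz again,
\[
\eps N=O\Bigl(\eps^{-p/2}+\sqrt N\sum_{j=0}^J\delta_j^{1-p/2}\Bigr),
\quad\text{so}\quad
N=O\Bigl(\eps^{-1-p/2}+\eps^{-2}\Bigl(\sum_{j=0}^J\delta_j^{1-p/2}\Bigr)^2\Bigr).
\]
The sum is $O(\eps^{1/2-p/4})$ if $p<2$, is $O(\eps^{1-p/2})$ if $p>2$, and is $O(\log(2/\eps))$ if $p=2$.
\end{proof}

For $p\ne2$, the two lemmas give $\Gamma(\eps,\lambda)\le\ln|\cH'|+O(\lambda\eps^{-q})$, and Corollary~\ref{cor:rate} gives the upper bound. For $p=2$ they give $\kappa_T(r)=O((T/r)^2\log^2(2T/r))$ whenever $2\ln|\cH'|\le r<GT$. Theorem~\ref{thm:main}(c) then applies with $r=2\ln|\cH'|+CT\log(2K)/\sqrt K$ for a large constant $C$.

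\paragraph{Lower bound.}
We return to $\cH$ and to predictions in $[0,1]$. Let $L\ge1$ be an integer, and let $\delta=Ls\le1/16$ with $16\delta^2\le s$. For each of the $M$ contexts of (H2) in turn, run a fair walk from $1/2$ with steps $\pm s$. Stop it at $1/2\pm\delta$ or after a large fixed number of steps. Label each leaf with a hypothesis that takes the $M$ final positions as its values.

At position $u$ of the walk for context $z$, give the upper child the loss $-\ln y$ and the lower child the loss $-\ln(1-y)$. The values $h(z)$ lie in $[1/4,3/4]$, where both losses have second derivative at most $16$, and their variance is at most $\delta^2$. If $x(z)\le u$, the player therefore loses at least
\[
\ln(u+s)-\ln u-8\delta^2\ge s/2
\]
against the upper child. The case $x(z)\ge u$ is symmetric. Without truncation each walk takes $L^2$ steps in expectation, so $D(s/3)\ge ML^2$.

The choice $L=1$ gives $D(s/3)=\Omega(s^{-p})$. The choice $\delta=1/(16L)$, $s=1/(16L^2)$ gives $D(s/3)=\Omega(s^{-1-p/2})$. So $D(\eps)=\Omega(\eps^{-q})$ for all small $\eps$, and Corollary~\ref{cor:plain} gives $\cR(T,K)=\Omega(T/K^{1/q})$. Its proof is unaffected by the poles of the loss, because the comparators in this tree have finite losses and an infinite loss for the player only helps the adversary.

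The other term is the unconstrained lower bound, and we include the standard argument. Put $L=\lceil1/\delta\rceil$. For large $T$, choose $\delta=\Theta(T^{-1/(p+1)})$ so that $ML\le T$. Show each of the $M$ contexts $L$ times, and use the comparators with values in $\{0,\delta\}$ on them. The likelihood of the best comparator, summed over all label sequences, is at least $(2-(1-\delta)^L)^M\ge(3/2)^M$. The player's probabilities sum to one. So some label sequence has regret at least $M\ln(3/2)=\Omega(T^{p/(p+1)})$, and the adversary passes afterwards. For bounded $T$, one round with the constant comparators $0$ and $1$ already gives regret at least $\ln2$. \qed

\section{Conclusion}

Against the strongest adversary, one martingale quantity governs the trade-off between regret and switches, for every convex loss and every class of comparators. Convexity and the strength of the adversary do not by themselves exclude a phase transition. For scalar predictions and polynomial rates, comparable slopes do. For the logarithmic loss, whose slopes are not comparable, the optimal regret against H\"older experts needs only a polynomially small fraction of the rounds to be switches.

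Some gaps remain. Theorem~\ref{thm:main} loses a factor $O(n)$, which matters when a single prediction has high dimension, and parts (b) and (c) can differ by a logarithm. Theorem~\ref{thm:log} has a logarithmic gap at $p=2$. Finally, our strategy evaluates a supremum over trees, and we make no claim about its running time.

\begin{thebibliography}{22}

\bibitem[Abernethy et~al.(2009)]{abernethy}
J.~Abernethy, A.~Agarwal, P.~Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.

\bibitem[Agarwal et~al.(2023)]{agarwal}
N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.

\bibitem[Altschuler and Talwar(2018)]{altschuler}
J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. In \emph{COLT}, 2018.

\bibitem[Arora et~al.(2012)]{arora}
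R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.

\bibitem[Asadi et~al.(2018)]{asadi}
A.~Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. In \emph{NeurIPS}, 2018.

\bibitem[Bilodeau et~al.(2020)]{bilodeau}
B.~Bilodeau, D.~Foster, and D.~Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. In \emph{ICML}, 2020.

\bibitem[Cartwright and Field(1978)]{cartwright}
D.~Cartwright and M.~Field. A refinement of the arithmetic mean--geometric mean inequality. \emph{Proc. Amer. Math. Soc.}, 71:36--38, 1978.

\bibitem[Cesa-Bianchi et~al.(2026)]{cesabianchi}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, E.~Esposito, F.~Fusco, and T.~Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.

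\bibitem[Chen et~al.(2020)]{chen}
L.~Chen, Q.~Yu, H.~Lawrence, and A.~Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In \emph{NeurIPS}, 2020. arXiv:1910.10873.

\bibitem[Filmus et~al.(2023)]{filmus}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In \emph{COLT}, 2023.

\bibitem[Garg and K\"onemann(2007)]{garg}
N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J. Comput.}, 37:630--652, 2007.

\bibitem[Hanneke et~al.(2021)]{hanneke}
S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021.

\bibitem[Kolmogorov and Tikhomirov(1961)]{kolmogorov}
A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. (2)}, 17:277--364, 1961.

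\bibitem[Littlestone(1988)]{littlestone}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Merhav et~al.(2002)]{merhav}
N.~Merhav, E.~Ordentlich, G.~Seroussi, and M.~Weinberger. On sequential strategies for loss functions with memory. \emph{IEEE Trans. Inform. Theory}, 48:1947--1958, 2002.

\bibitem[Pisier(1975)]{pisier}
G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.

\bibitem[Qiao and Wu(2026)]{qiao}
M.~Qiao and K.~Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.

\bibitem[Rakhlin et~al.(2012)]{rss}
A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NeurIPS}, 2012.

\bibitem[Rakhlin and Sridharan(2014)]{rs}
A.~Rakhlin and K.~Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.

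\bibitem[Rakhlin et~al.(2015)]{rst}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{J. Mach. Learn. Res.}, 16:155--186, 2015.

\bibitem[Sherman and Koren(2021)]{sherman}
U.~Sherman and T.~Koren. Lazy OCO: Online convex optimization on a switching budget. In \emph{COLT}, 2021. Revised version: arXiv:2102.03803.

\bibitem[Wu et~al.(2022)]{wu}
C.~Wu, M.~Heidari, A.~Grama, and W.~Szpankowski. Precise regret bounds for log-loss via a truncated Bayesian algorithm. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
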